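# The Price of Cancellation in Deterministic Approximate Matrix Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-occurring directions approximates an $m\times m$ product $XY^\top$ with spectral error $2\|X\|_F\|Y\|_F/\ell$, using $O(m\ell)$ space. This bound charges for terms of the product that cancel each other. We ask how much of that charge a deterministic algorithm can avoid when $XY^\top$ is close to a low rank matrix. We determine the optimal error for closeness in every Schatten norm, up to logarithmic factors and the word length. In spectral norm, for fixed $k$, it is $\min\{\|X\|_F\|Y\|_F,\ m\,\sigma_{k+1}(XY^\top)\}/\ell$. The lower bounds hold for arbitrary deterministic algorithms, several passes and streams of polynomial length. In spectral norm, the matching upper bound uses a new block sketch.

## 1 Introduction

In streaming approximate matrix multiplication (AMM), the columns $X_i,Y_i$ of two views $X,Y\in\mathbb R^{m\times n}$ arrive in pairs, and the goal is to approximate $XY^\top=\sum_iX_iY_i^\top$. Mroueh, Marcheret and Goel [MMG17] gave a deterministic algorithm, *co-occurring directions*, with error $2W/\ell$. Here $\ell$ is the sketch length, and we call $W=\|X\|_F\|Y\|_F$ the *weight* of the stream.

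When $X=Y$, the weight is the nuclear norm of the product. With two views the terms can cancel, so a heavy stream may leave a small product with only a few significant singular values. Such factors are what PLS and CCA look for, yet the bound says nothing about a factor weaker than $W/\ell$. This suggests the following question.

> *Must a deterministic sketch pay for the weight that cancels, even when the product that remains has almost rank one?*

A product of exactly low rank is recovered by a fixed linear sketch, whatever the weight. The known space lower bound for co-occurring directions [LCXY21] uses products with $\Theta(\ell)$ equal singular values and no cancellation. One could therefore hope that shrinkage combined with linear measurements does much better than either.

We show that it does not. Up to logarithmic factors, every deterministic algorithm with $m\ell$ bits confuses the zero product with a product satisfying
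$$\sigma_1\gtrsim W/\ell,\qquad \sigma_2\lesssim W/m .$$
We also show that $W/m$ is the threshold. Below it, a linear sketch made of $\ell\times\ell$ blocks has a better guarantee than co-occurring directions.

Section 2 states and discusses the results. Section 3 contains the proofs, and Section 4 describes previous work.

**Notation.** $\|\cdot\|_q$ is the Schatten $q$-norm. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for $q=1,2,\infty$. The best rank $k$ approximation of $A$ is $[A]_k$, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. A contraction is a matrix with $\|A\|\le1$, and projections are orthogonal. For a set $K$ of matrices, $h_K(Z)=\sup_{A\in K}\langle Z,A\rangle$. We put $L=\lceil\log_2 2m\rceil$. The letters $c,C$ denote positive absolute constants.

## 2 Sketching from Weight to Spectrum

### 2.1 Error in Terms of Weight: Co-occurring Directions

Co-occurring directions inserts the incoming columns into $B_X,B_Y\in\mathbb R^{m\times\ell}$. When these are full, it shrinks the singular values of $B_XB_Y^\top$ by their median.

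**Theorem 1 ([MMG17]).** *For even $\ell\le m$, the output satisfies $\|XY^\top-B_XB_Y^\top\|\le2\|X\|_F\|Y\|_F/\ell$.*

### 2.2 Error in Terms of Weight and Tail

**Definition 1.** Fix $k\ge1$ and $q\in[1,\infty]$. The *tail* of a matrix $A$ is $\|A-[A]_k\|_q$. A *$(W,\tau)$-stream* is a stream of weight at most $W$ whose product has tail at most $\tau$.

Errors are in spectral norm. As in [MMG17, LCXY21], upper bounds count stored real numbers and lower bounds count bits. An algorithm with $s$ bits has at most $2^s$ states between consecutive columns, and its output is a function of its final state. Its transitions are arbitrary and may depend on the position and on all parameters. In particular, matrices fixed before the stream begins are not charged.

For $q>2$ we use the following sketch. The matrices $G_1,\dots,G_J\in\mathbb R^{b\times m}$ are fixed in Section 3, with $b=\Theta_k(\ell)$ and $J=O_k(m/\ell)$. One choice works for all inputs.

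**Algorithm 1: Block Correlation Sketch**

1. Set $M_j\gets0\in\mathbb R^{b\times b}$ for $j\le J$.
2. For each pair $(X_i,Y_i)$ and each $j$, set $M_j\gets M_j+(G_jX_i)(G_jY_i)^\top$.
3. Return any $B$ of tail at most $\tau$ such that $G_jBG_j^\top=M_j$ for all $j$.

#### 2.2.1 Main Results

For $1\le\ell\le m$, define
$$\lambda_q=\begin{cases}m^{1-1/q}/\sqrt\ell,&1\le q\le2,\\ (m/\ell)^{1-1/q},&2\le q\le\infty,\end{cases}\qquad \mathcal E=\min\Big\{\frac W\ell,\ \lambda_q\tau\Big\}.$$

**Theorem 2 (Optimal Error).**

1. *Some deterministic one-pass algorithm stores $O_k(m\ell)$ numbers and has error $O_k(\mathcal E)$ on every $(W,\tau)$-stream.*
2. *Every deterministic algorithm with $p$ passes and $s$ bits, where $ps\le cm\ell$, has error at least $c\,\mathcal E/L^{10}$ on some $(W,\tau)$-stream of length polynomial in $m$. For $q=1$, the error is at least $\mathcal E/4$ and the length is $O(\ell^2)$.*

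Part 2 follows from the next two theorems. An algorithm *confuses* two streams of equal length if it ends in the same state on both. The first theorem allows views of different dimensions $m_x,m_y$.

**Theorem 3 (A Hidden Factor).** *Let $0<\eta<1$, $\ell\le m_y$, $W>0$ and $ps\le\eta^4m_x\ell/256$. Every deterministic algorithm with $p$ passes and $s$ bits confuses two streams of length $O(\ell^2/\eta^2)$, both with $\|X\|_F^2=\|Y\|_F^2=W$, whose products are*
$$0\qquad\text{and}\qquad\frac W\ell\,(uv^\top+N),\qquad\|N\|_F\le\eta .$$
*Here $u$ is a unit vector, $v\in\{e_1,\dots,e_\ell\}$, and $N$ is supported on the first $\ell$ columns.*

**Theorem 4 (A Hidden Factor with a Flat Tail).** *There is a constant $C_1$ with the following property. Let $\ell\le m/(2C_1L^{10})$, $ps\le m\ell$ and $0<\sigma\le W/(C_1\ell L^{10})$. Every deterministic algorithm with $p$ passes and $s$ bits confuses two streams, of weight at most $W$ and length at most $2m^7$, whose products are $0$ and $\sigma(uv^\top+N)$. Here $u,v$ are unit vectors and*
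$$\|N\|\le C_1L^{10}\,\frac\ell m,\qquad\|N\|_F\le C_1L^{6}\sqrt{\frac\ell m}.$$

In both theorems the entries of each view are $O(\log m)$-bit integers times a common scale.

**Corollary 5 (Relative Error).** *Let $\varepsilon$ be smaller than an absolute constant.*

1. *Let $\alpha\ge4$. Deterministic error $\varepsilon\|XY^\top\|_*$ on all streams of weight at most $\alpha\|XY^\top\|_*$ requires $ps=\Omega(m\min\{\alpha/\varepsilon,\varepsilon^{-2},m\})$. One pass and this order of stored numbers suffice.*
2. *Let $k<m$ and $\alpha\ge4(k+1)$. Suppose a deterministic one-pass algorithm returns a rank $k$ projection $\Pi$ with $\|XY^\top(I-\Pi)\|\le(1+\varepsilon)\sigma_{k+1}(XY^\top)$ on all streams of weight at most $\alpha\,\sigma_{k+1}(XY^\top)$. Then it uses $\Omega(m\min\{\alpha/\varepsilon,m\})$ bits.*

#### 2.2.2 Discussion of Main Results

The three usual cases of Theorem 2 are as follows.

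| Norm of the tail | Optimal error $\mathcal E$ | Co-occurring directions attains it when |
|---|---|---|
| nuclear | $\min\{W/\ell,\ \tau/\sqrt\ell\}$ | $\tau\ge W/\sqrt\ell$ |
| Frobenius | $\min\{W/\ell,\ \tau\sqrt{m/\ell}\}$ | $\tau\ge W/\sqrt{m\ell}$ |
| spectral | $\min\{W,\ m\tau\}/\ell$ | $\tau\ge W/m$ |

In each row a linear sketch attains the second term. No deterministic method improves substantially on the better of the two. In the last row, the nuclear norm guarantee for low rank recovery gives $m\tau/\sqrt\ell$, and Algorithm 1 gains a factor $\sqrt\ell$ over it.

The obstruction is specific to determinism. For Gaussian vectors $g,h$, the single number $g^\top XY^\top h$ almost surely separates the two streams of Theorem 3.

Theorem 3 of [MMG17] achieves a $(1+\varepsilon)$ low rank approximation with sketch length $8W/(\varepsilon\sigma_{k+1})$. Corollary 5 shows that this order is necessary, and its hard products are within Frobenius distance $\varepsilon\sigma_{k+1}$ of rank $k+1$. The shorter length $8(k+1)/\varepsilon$, suggested in the discussion of that theorem, is therefore insufficient in general.

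#### 2.2.3 Running Time and Parallelization

Algorithm 1 is linear, so sketches of separate chunks merge by addition. An update takes $O_k(m^2)$ operations. Our claims concern space only, and we do not claim that its last step is efficient.

## 3 Proofs

### Proof of Theorem 2

**1)** Theorem 1 gives error $O(W/\ell)$; for $\ell=1$, output zero. It remains to achieve $O_k(\lambda_q\tau)$. If $m=O(k)$, store the whole product. Otherwise keep a linear sketch and return a matrix $B$ of tail at most $\tau$ with the same sketch. Then $E=XY^\top-B$ lies in the kernel of the sketch, and
$$E=D+N,\qquad\mathrm{rank}\,D\le2k,\qquad\|N\|_q\le2\tau .$$

*Case $q\le2$.* By [CD97], for every $\ell'\le m$ there are $m\ell'$ linear measurements whose kernel satisfies $\|E\|_F\le C\|E\|_*/\sqrt{\ell'}$. We also have $\|E\|_*\le\sqrt{2k}\|E\|_F+\|N\|_*$. Taking $\ell'=\max\{\ell,\lceil8C^2k\rceil\}$ gives
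$$\|E\|_F\le2C\|N\|_*/\sqrt\ell\le4C\lambda_q\tau .$$

*Case $q>2$.* Put $b=\max\{\ell,512k\}$ and $J=\lceil Ck\log(2k)\,m/b\rceil$ with $C$ large. Let $G$ be the vertical concatenation of the $G_j$. We want two properties:

- $\|G\|\le3\sqrt{Jb}$.
- Every $Q\in\mathbb R^{m\times2k}$ with orthonormal columns has $\sigma_{\min}(G_jQ)\ge\sqrt b/4$ for at least $3J/4$ indices $j$.

Draw $G$ standard Gaussian. The standard bounds on Gaussian extreme singular values show that the first property fails with probability at most $e^{-Jb/2}$. They also give $\Pr[\sigma_{\min}(G_jQ)<\sqrt b/2]\le e^{-b/32}$ for fixed $Q$. So the latter event occurs for $J/8$ or more indices with probability at most $2^Je^{-Jb/256}\le e^{-Jb/512}$.

Take a union bound over a $1/36$-net of such matrices in Frobenius norm, which has size $e^{O(km\log2k)}$. If $Q'$ is the net point nearest to $Q$, then $\sum_j\|G_j(Q-Q')\|_F^2\le9Jb/36^2$. At most $J/9$ of these norms exceed $\sqrt b/4$. Hence some $G$ has both properties, and we fix it.

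Apply the second property to the left and right singular vectors of $D$. At least $J/2$ indices satisfy $\|G_jDG_j^\top\|\ge b\|D\|/16$. Now $G_jDG_j^\top=-G_jNG_j^\top$, and keeping only the diagonal blocks of a matrix does not increase a Schatten norm. Therefore
$$(J/2)^{1/q}\,\frac b{16}\|D\|\le\|GNG^\top\|_q\le9Jb\|N\|_q .$$
This gives $\|E\|\le CJ^{1-1/q}\tau=O_k(\lambda_q\tau)$.

**2)** Suppose the algorithm confuses the products $0$ and $\sigma(uv^\top+N)$, where $\|N\|\le1/2$. Its error is at least $\sigma/4$ on one of them, and both tails are at most $\sigma\|N\|_q$.

Theorem 3 with $\eta=1/2$ provides such a pair for every $\sigma\le W/\ell$, with
$$\|N\|_q\le\ell^{\max\{1/q-1/2,\,0\}}=(m/\ell)^{1-1/q}/\lambda_q .$$
Take $\sigma=(\ell/m)^{1-1/q}\mathcal E$. This settles $q=1$, and it settles all $q$ when $\ell>m/(2C_1L^{10})$.

Otherwise use Theorem 4. We have $\|N\|_q\le m^{1/q-1/2}\|N\|_F$ for $q\le2$, and $\|N\|_q\le\|N\|_F^{2/q}\|N\|^{1-2/q}$ for $q\ge2$. In both cases $\|N\|_q\le C_1L^{10}/\lambda_q$. Take $\sigma=\mathcal E/(C_1L^{10})$. ∎

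### Proof of Theorem 3

Rescaling the columns by fixed factors can be made part of the algorithm. In this proof and the next, we may therefore work at any scale fixed in advance.

A *block* is a sequence $\omega$ of column pairs. Write $M(\omega)$ for its product, and $\bar\omega$ for the same block with its $X$ columns negated.

**Lemma 1.** *Let $\nu$ be a probability distribution on a finite set $\Omega$ of blocks of equal length, with $\|M(\omega)\|_F\le\mu$ on $\Omega$. Fix $T\ge1$ and a deterministic algorithm with $p$ passes and $s$ bits. There are $\Omega_1,\dots,\Omega_T\subseteq\Omega$ with*
$$\frac1T\sum_t\ln\frac1{\nu(\Omega_t)}\le2ps$$
*and the following property. For every*
$$Z\in K:=\frac1T\sum_t\mathrm{conv}\{M(\omega)-M(\omega'):\omega,\omega'\in\Omega_t\},$$
*the algorithm confuses two streams of $2T$ blocks with products $0$ and $TZ'$, where $\|Z'-Z\|_F\le2\mu/\sqrt T$.*

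*Proof.* Run the algorithm on $\omega_1\bar\omega_1\cdots\omega_T\bar\omega_T$ with independent $\omega_t\sim\nu$. Record its state after every block in every pass. Some record has probability at least $2^{-2Tps}$.

Let $\Omega_t$ consist of those $\omega$ for which, in every pass, $\omega$ in position $2t-1$ and $\bar\omega$ in position $2t$ each carry the recorded state to the next recorded state. The record occurs exactly on $\prod_t\Omega_t$, which gives the inequality. Every stream $\omega_1\bar\omega_1'\cdots\omega_T\bar\omega_T'$ with $\omega_t,\omega_t'\in\Omega_t$ has this same record. Taking $\omega_t'=\omega_t$ gives product zero.

Write $Z=\frac1T\sum_t\mathbb E[M(\omega_t)-M(\omega'_t)]$, with independent random pairs $(\omega_t,\omega_t')\in\Omega_t^2$. The random average has mean squared Frobenius distance at most $4\mu^2/T$ from $Z$. Some outcome is at least this close. ∎

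Take the blocks with $X$ part $G$ uniform in $\{\pm1\}^{m_x\times\ell}$ and $Y$ columns $e_1,\dots,e_\ell$. We identify the product of such a block with $G$. Put $d=m_x\ell$ and $T=\lceil4\ell/\eta^2\rceil$, and apply Lemma 1.

Let $\pi_t(G)$ be a nearest point of $\Omega_t$ in Hamming distance, and let $\delta_t$ be the expected distance. The bounded differences inequality gives $\nu(\Omega_t)\le e^{-2\delta_t^2/d}$. Hence the average of the $\delta_t$ is at most $\sqrt{dps}$. Define
$$Z(G)=\frac1{2T}\sum_t\big(\pi_t(G)-\pi_t(-G)\big)\in\tfrac12K .$$
This function is odd. By convexity, $\mathbb E\|Z(G)-G\|_F^2\le4\sqrt{dps}\le\eta^2d/4$.

Let $g_j$ be column $j$ of $G$, and put $N_j=\mathbb E[Z(G)-G\mid g_j]$. These are orthogonal projections of $Z(G)-G$ onto the spaces of centered functions of $g_j$. Those spaces are mutually orthogonal, so $\sum_j\mathbb E\|N_j\|_F^2\le\eta^2d/4$. For some $j$ and some value of $g_j$ we then have $\|N_j\|_F\le\eta\sqrt{m_x}/2$. Since $K$ is convex,
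$$g_je_j^\top+N_j=\mathbb E[Z(G)\mid g_j]\in\tfrac12K .$$

The distance in Lemma 1 is $2\sqrt{d/T}\le\eta\sqrt{m_x}$. So the algorithm confuses $0$ with $2T(g_je_j^\top+N')$, where $\|N'\|_F\le\eta\sqrt{m_x}$. The rank one term has norm $2T\sqrt{m_x}$, and both streams have weight $2T\ell\sqrt{m_x}$. Rescaling the two views gives the statement. ∎

### Proof of Theorem 4

The tail above occupies only $\ell$ columns. To spread it over all $m$ dimensions we use Gaussian blocks. We show that, on a large subspace, the product of a typical block is close in *spectral* norm to a small multiple of $K$.

Put $r=C_0\ell L^8$ for a large integer constant $C_0$. Taking $C_1\ge C_0$ ensures $r\le m$. Let $U,V\in\mathbb R^{m\times r}$ have independent $\mathcal N(0,1/m)$ entries, and put $S=UV^\top$.

The law of $S$ is invariant under transposition and under rotations on either side. A contraction is an average of orthogonal matrices. So for convex $f$ and contractions $A,B$,
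$$\mathbb Ef(ASB)\le\mathbb Ef(S),\qquad\mathbb Ef(AS^\top B)\le\mathbb Ef(S).\tag{1}$$
For a linear map $R$ on $\mathbb R^{m\times m}$ and a projection $Q$, put $R_Q(Z)=Q\,R(QZQ)\,Q$. The entries of $S$ are uncorrelated with variance $r/m^2$. Hence for linear maps $R,F$,
$$\mathbb E\langle R_Q(S),F(S)\rangle=\mathbb E\langle R(S),F_Q(S)\rangle.\tag{2}$$

We use three published inequalities.

**(P) Pisier's inequality [Pis89].** For functions of a Gaussian vector with values in a $d$-dimensional normed space, projection onto the linear part has $L_2$ operator norm at most $C\log2d$.

**(G) Noncommutative Grothendieck inequality [Pis78, Haa85].** If a bilinear form on real $m\times m$ matrices satisfies $|\beta(A,B)|\le\Gamma\|A\|\|B\|$, there are positive semidefinite $\rho_1,\dots,\rho_4$ of trace one with
$$|\beta(A,B)|\le4\Gamma\,\big[\mathrm{Tr}(\rho_1A^\top A+\rho_2AA^\top)\big]^{1/2}\big[\mathrm{Tr}(\rho_3B^\top B+\rho_4BB^\top)\big]^{1/2}.$$
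This is the complex theorem applied to the complexification, followed by taking real parts.

**(K) Iterated noncommutative Khintchine inequality [HP93].** Let $Z=\sum_{x,y\le n_0}g_xh_yM_{xy}$, with independent standard Gaussians $g_x,h_y$ and $m\times m$ coefficients. Then
$$(\mathbb E\|Z\|^2)^{1/2}\le C\log(2mn_0)\max\big\{\|\mathbb EZZ^\top\|^{1/2},\ \|\mathbb EZ^\top Z\|^{1/2},\ \|[M_{xy}]_{x,y}\|,\ \|[M_{yx}]_{x,y}\|\big\},$$
where the last two terms are norms of block matrices.

**Lemma 2.** *Let $R$ be linear, with $(\mathbb E\|R(S)\|_*^2)^{1/2}\le\Gamma m/r$. Suppose that*
$$\beta_1(A,B)=\mathbb E\langle R(S),ASB\rangle\quad\text{and}\quad\beta_2(A,B)=\mathbb E\langle R(S),AS^\top B\rangle$$
*are at most $\Gamma$ on contractions. For $0<\eta<1$, there is a subspace of codimension at most $\eta m$ such that every projection $Q$ with range in it satisfies*
$$\chi(Q):=(\mathbb E\|R_Q(S)\|^2)^{1/2}\le\frac{CL^3\,\Gamma}{\eta r}.$$

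*Proof.* Apply (G) to both forms and add the eight matrices $\rho_i$. Discard the eigenvectors of the sum with eigenvalue above $16/(\eta m)$. There are at most $\eta m/2$ of them. For $Q$ with range in the remaining subspace,
$$|\beta_i(QAQ,QBQ)|\le\frac{C\Gamma}{\eta m}\|A\|_F\|B\|_F.\tag{3}$$

We apply (K) to $R_Q(S)=\sum_{i,j,a}U_{ia}V_{ja}R_Q(e_ie_j^\top)$. Its two block matrices are direct sums of $r$ copies of $\frac1m[R_Q(e_ie_j^\top)]_{i,j}$ and of $\frac1m[R_Q(e_je_i^\top)]_{i,j}$, respectively. By (2),
$$\beta_1(QAQ,QBQ)=\frac r{m^2}\sum_{i,j}(Ae_i)^\top R_Q(e_ie_j^\top)(B^\top e_j),$$
and $\beta_2$ has the same expression with $e_je_i^\top$ inside $R_Q$. By (3), both block matrices have norm at most $C\Gamma/(\eta r)$.

We reduce the other two terms of (K) by iteration. Put $Z=R_Q(S)$ and $\eta'=\eta/(2L)$. By (1),
$$\mathbb E\|Z\|_F^2\le\mathbb E\big[\|Z\|\|Z\|_*\big]\le\chi(Q)\,\Gamma m/r .$$
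Obtain $Q'\preceq Q$ by discarding the eigenvectors of $\mathbb E(ZZ^\top+Z^\top Z)$ with eigenvalue above $2\chi(Q)\Gamma/(\eta'r)$. This loses at most $\eta'm$ dimensions.

We have $R_{Q'}(S)=Q'\,\mathbb E[Z\mid Q'U,Q'V]\,Q'$. By Jensen's inequality, both second moment matrices of $R_{Q'}(S)$ have norm at most $2\chi(Q)\Gamma/(\eta'r)$. Now (K) gives
$$\chi(Q')\le CL\Big(\frac\Gamma{\eta r}+\sqrt{\frac{\chi(Q)\Gamma}{\eta'r}}\Big)\le\frac{\chi(Q)}2+\frac{C'L^2\Gamma}{\eta'r}.$$
Initially $\chi(Q)\le\Gamma m/r$. After $L$ rounds we reach the claimed bound, having lost at most $\eta m/2$ further dimensions. By (1), $\chi$ does not increase on passing to a subspace. ∎

**Lemma 3.** *Let $K_1,\dots,K_T$ be compact, convex, origin-symmetric sets with $\Pr[S\in K_t]\ge e^{-s_t}$ and $\frac1T\sum_ts_t\le12m\ell$. Put $\widehat K=\frac1T\sum_tK_t$, and let $|\cdot|$ be the norm with unit ball*
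$$\widehat K+\{N:\|N\|\le r/m\}.$$
*Then some projection $P$ of rank at least $m/2$ satisfies $\Phi(P):=(\mathbb E|PSP|^2)^{1/2}\le CL^2$.*

*Proof.* Put $\eta=1/(16L)$. We show that every $P$ has a subprojection $P'$ with
$$\mathrm{rank}\,P'\ge\mathrm{rank}\,P-8\eta m,\qquad\Phi(P')\le\tfrac12\Phi(P)+CL^2.\tag{4}$$
Since $\Phi(I)\le\frac mr(\mathbb E\|S\|_F^2)^{1/2}\le m$, applying (4) $L$ times proves the lemma.

Fix $P$ and write $\Phi=\Phi(P)$. Define
$$\mathcal H=\{H:0\preceq H\preceq P,\ \mathrm{Tr}\,H\le\eta m\},\qquad F_H(Z)=3PZP-2HZP-2PZH .$$
The dual norm is $|Z|^*=h_{\widehat K}(Z)+\frac rm\|Z\|_*$. Consider any matrix valued function $\Xi(S)$ with $\mathbb E(|\Xi|^*)^2\le1$.

*Step 1: linearize $\Xi$.* Take its linear part in $U$ and then in $V$. The result has the form $\sum_{a,b}R_{ab}(u_av_b^\top)$, where $u_a,v_b$ are the columns of $U,V$ and the maps $R_{ab}$ are linear. It is invariant under simultaneous signed permutations of the columns of $U$ and $V$. Therefore it equals $R(S)$ for a single linear map $R$. Applying (P) twice,
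$$\big(\mathbb E(|R(S)|^*)^2\big)^{1/2}\le\Lambda:=CL^2,\qquad\mathbb E\langle R(S),F(S)\rangle=\mathbb E\langle\Xi,F(S)\rangle\ \text{ for all linear }F.\tag{5}$$

By (1), (2) and (5), the map $R_P$ satisfies the hypotheses of Lemma 2 with $\Gamma=\Lambda+\Phi$. Indeed, its nuclear norm moment is at most $\Lambda m/r$, and for contractions $A,B$,
$$\mathbb E\langle R_P(S),ASB\rangle=\mathbb E\langle\Xi,P(AP)S(PB)P\rangle\le\Phi .$$
The same holds with $S^\top$. Intersect the subspace from Lemma 2 with the range of $P$. We obtain $Q\preceq P$ with $P-Q\in\mathcal H$ and
$$(\mathbb E\|R_Q(S)\|^2)^{1/2}\le CL^4\,\Gamma/r.\tag{6}$$

*Step 2: use the probability of $K_t$.* The condition $UV^\top\in K_t$ is symmetric and convex in each of $U,V$ separately. Anderson's inequality states that translating a symmetric convex set does not increase its measure under a centered Gaussian. Applying it in $U$ and then in $V$ gives $\Pr[QSQ\in K_t]\ge e^{-s_t}$.

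Let $(U',V')$ be a nearest pair to $(U,V)$ with $QU'V'^\top Q\in K_t$. Let $d_t$ be their Euclidean distance, and put $S_t=U'V'^\top$. Gaussian concentration gives $\mathbb Ed_t\le\sqrt{2s_t/m}$ and $(\mathbb Ed_t^4)^{1/4}\le C\sqrt{(s_t+1)/m}$. Since $\|S-S_t\|_*\le d_t(\|U\|_F+\|V\|_F)+d_t^2$ and $\ell\le r$,
$$\frac1T\sum_t(\mathbb E\|S-S_t\|_*^2)^{1/2}\le C\sqrt{r\ell}.$$

For every $t$ we have
$$\langle R_Q(S),S\rangle\le h_{K_t}\big(R(QSQ)\big)+\|R_Q(S)\|\,\|S-S_t\|_* .$$
Average over $t$ and take expectations. Using (1), (2), (5) and (6),
$$\mathbb E\langle\Xi,QSQ\rangle\le\Lambda+CL^4\sqrt{\ell/r}\;\Gamma\le2\Lambda+\Phi/16,\tag{7}$$
where the last inequality holds once $C_0$ is large enough.

*Step 3: return to the norm.* Put $H=P-Q$ and $O=2Q-P$. Expanding $4QSQ=(P+O)S(P+O)$ gives
$$F_H(S)=4QSQ-OSO .$$
Since $O=POP$ is a contraction, (1) gives $|\mathbb E\langle\Xi,OSO\rangle|\le\Phi$. With (7), this yields $\mathbb E\langle\Xi,F_H(S)\rangle\le8\Lambda+\frac54\Phi$.

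We have found such an $H\in\mathcal H$ for every $\Xi$ in the dual unit ball. The expression is affine in each of $H$ and $\Xi$, and $\mathcal H$ is compact and convex. By the minimax theorem, a single $H\in\mathcal H$ satisfies
$$(\mathbb E|F_H(S)|^2)^{1/2}\le8\Lambda+\tfrac54\Phi .$$

Obtain $P'\preceq P$ by discarding the eigenvectors of $H$ with eigenvalue above $1/8$. There are at most $8\eta m$ of them. By (1), the last bound also holds with $S'=P'SP'$ in place of $S$. We have $F_H(S')=3S'-2HS'-2S'H$. The matrix $8HP'$ is a contraction commuting with $P'$, so by (1) each of $|HS'|$ and $|S'H|$ has $L_2$ norm at most $\Phi(P')/8$. Hence
$$\tfrac52\Phi(P')\le8\Lambda+\tfrac54\Phi,$$
which is (4). ∎

We now prove the theorem.

*The blocks.* Condition $(U,V)$ on $\|U\|_F,\|V\|_F\le2\sqrt r$, an event of probability at least $1/2$. Round all entries toward zero to multiples of $m^{-6}$. Apply Lemma 1 to the resulting distribution, with $T=m^6$ and $\mu=4r$.

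Let $\mathcal A_t$ be the closure of the set of pairs that satisfy the norm bounds and round into $\Omega_t$. Put
$$K_t=\mathrm{conv}\{UV^\top-U'V'^\top:(U,V),(U',V')\in\mathcal A_t\}.$$
Every point of $\widehat K=\frac1T\sum_tK_t$ is within Frobenius distance $8m^{-4}$ of the set $K$ of Lemma 1.

Take independent Gaussian $U,U',V,V'$. Two applications of Cauchy–Schwarz show that all four pairs in $\{U,U'\}\times\{V,V'\}$ lie in $\mathcal A_t$ with probability at least $(\nu(\Omega_t)/2)^4$. On that event, $\frac12(U-U')(V-V')^\top\in K_t$. This matrix has the law of $S$. So Lemma 3 applies, with $\frac1T\sum_ts_t\le4(2ps+1)\le12m\ell$. Let $P$ be its projection and $\Phi_0=CL^2$ its bound.

*Isolating one factor.* Put $\phi=|PSP|$. Let $N(S)$ have least Frobenius norm subject to
$$PSP-N(S)\in\phi\widehat K,\qquad\|N(S)\|\le\phi\,r/m .$$
This function is odd, hence centered. Put $N_a=\mathbb E[N(S)\mid u_a,v_a]$ and $\phi_a=\mathbb E[\phi\mid u_a,v_a]$. By convexity,
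$$Pu_1v_1^\top P-N_1\in\phi_1\widehat K,\qquad\|N_1\|\le\phi_1r/m .$$
As in the proof of Theorem 3, the $N_a$ are orthogonal components of $N(S)$. They are identically distributed, so
$$\mathbb E\|N_1\|_F^2\le\frac1r\,\mathbb E\|N(S)\|_F^2\le\Phi_0^2\,\frac rm .$$

Each of the events $\phi_1>4\Phi_0$ and $\|N_1\|_F>2\Phi_0\sqrt{r/m}$ has probability at most $1/4$. By Chebyshev's inequality, $\|Pu_1\|\|Pv_1\|<1/4$ has probability at most $64/m<1/2$. Choose an outcome avoiding all three events, and divide by $16\Phi_0\|Pu_1\|\|Pv_1\|\ge4\Phi_0$. We find unit vectors $u,v$ with
$$\frac{uv^\top}{16\Phi_0}+N'\in\widehat K,\qquad\|N'\|\le\frac rm,\qquad\|N'\|_F\le\frac12\sqrt{\frac rm}.$$

*The streams.* Rounding and Lemma 1 add Frobenius error at most $8m^{-4}+8r/m^3\le1/m$. So the algorithm confuses $0$ with $\frac T{16\Phi_0}(uv^\top+N)$, where
$$\|N\|\le32\Phi_0\,r/m,\qquad\|N\|_F\le16\Phi_0\sqrt{r/m}.$$
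Both streams have length $2Tr\le2m^7$ and weight at most $8Tr$. At the scale where the coefficient $T/(16\Phi_0)$ becomes $\sigma$, the weight is at most $128\Phi_0r\sigma$. Substituting $r=C_0\ell L^8$ and $\Phi_0=CL^2$ completes the proof. ∎

### Proof of Corollary 5

**1)** For the upper bound, use Theorem 1, or store the whole product, or use the measurements of [CD97] and return the consistent matrix of least nuclear norm.

For the lower bound, put $\ell=\min\{m,\lfloor\min(\alpha/\varepsilon,\varepsilon^{-2})/900\rfloor\}$. Apply Theorem 3, with $\eta=1/2$ and $W=10\varepsilon\ell$, to the algorithm run with the fixed pair $(e_1,e_1)$ appended to its input. The two products differ by a matrix $E$ with $\|E\|\ge5\varepsilon$ and $\|E\|_*\le15\varepsilon\sqrt\ell\le1/2$. Both have nuclear norm in $[1/2,3/2]$, and the weight is $W+1\le\alpha/2$. So both streams satisfy the promise. Their permitted errors sum to at most $3\varepsilon<\|E\|$, a contradiction.

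**2)** Apply Theorem 3 with $\eta=1/10$, $\ell=\min\{m,\lfloor\alpha/(28\varepsilon)\rfloor\}$ and $W=\sigma\ell$, where $\sigma=7\varepsilon$. Extend $u$ and $v$ to orthonormal families $u,u_1,\dots,u_k$ and $v,v_1,\dots,v_k$. To both streams append $k+1$ pairs, with equal norms in the two views, whose product is
$$A=(1-\sigma/2)\,uv^\top+\sum_{i\le k}u_iv_i^\top .$$
The algorithm makes one pass, so it returns the same $\Pi$ for $A$ and for $A'=A+\sigma(uv^\top+N)$. We have $\sigma_{k+1}(A)=1-\sigma/2$ and $|\sigma_{k+1}(A')-1|\le\sigma/10$. The weights are at most $W+k+1\le\alpha/2$, so the promise holds.

Choose a unit vector $z\in\mathrm{span}(v,v_1,\dots,v_k)$ with $\Pi z=0$, and put $a=\langle z,v\rangle^2$. Then $\|Az\|\ge1-a\sigma/2$ and $\|A'z\|\ge1+a\sigma/2-\sigma/10$. Adding the two guarantees gives $2-\sigma/10\le(1+\varepsilon)(2-2\sigma/5)$. This forces $3\sigma\le20\varepsilon$, which is false. ∎

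## 4 Previous Work on Deterministic Approximate Matrix Multiply

**Shrinkage.** Co-occurring directions [MMG17] extends frequent directions [Lib13], and its authors ask for a link between the sketch length and the low rank structure of the product. Luo, Chen, Xie and Ye [LCXY21] subtract the top $k$ singular values of $XY^\top$ from $W$ in the error bound. Under strong cancellation this leaves the order $W/\ell$ unchanged. Their counting lower bound yields $\min\{W/\ell,\tau\ell^{-1/q}\}$ in our setting. Our second term is larger by $\sqrt\ell$, $\sqrt m$ and $m/\ell$ for $q=1,2,\infty$.

**Linear sketches.** Our upper bound for $q\le2$ is the known consequence of Gelfand widths of Schatten classes [CD97, CK15, HPV21]. Width lower bounds concern linear measurements only. Bilinear sketches of a cross-covariance appear in [DSBN15]. We are not aware of an earlier bound of order $(m/\ell)\sigma_{k+1}$ valid for all inputs.

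**From streaming to linear sketches.** Ganguly [Gan08] and Li, Nguyen and Woodruff [LNW14] reduce turnstile algorithms to linear sketches on very long streams. Jiang, Liu and Yu [JLY26] treat sufficiently large polynomial lengths. Such reductions can fail on restricted streams [KP20]. Theorem 2 locates, for AMM, the weight beyond which nonlinear algorithms lose their advantage.

**Bounded deletions.** The promise in Corollary 5(1) is a matrix version of the $\alpha$-property of Jayaram and Woodruff [JW18]. For deterministic frequent items, [ZAEM22] prove an $\alpha/\varepsilon$ lower bound for counter-based algorithms.

**Techniques.** Lemma 1 combines the rectangle argument of communication complexity with the random selection proof of the Shapley–Folkman–Starr estimate. Using (P) to pass from a small Gaussian measure to a large subspace follows the local theory of Banach spaces, in particular the work of Milman and Pisier (see [Pis89]). The four-pair argument is the usual box inequality.

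## 5 Conclusion

A deterministic sketch must pay for cancelled weight until the tail of the product is small enough for a linear sketch to take over. We identified this crossover for every Schatten norm, up to logarithmic factors and the word length, and without the logarithmic factors for the nuclear norm.

Two questions remain. The first is whether the logarithms in Theorem 4 can be removed. The second is the optimal dependence on $k$ for $q>2$, together with explicit matrices and an efficient decoder for Algorithm 1.
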